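# Tight Iteration Complexity of the Penalty Method for Partial Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial Optimal Transport (POT) can be solved by placing a quadratic penalty on its marginal constraints and running accelerated projected gradient descent. Nguyen et al. recently gave an $\widetilde{\mathcal O}(n^{7/8}/\varepsilon)$ iteration bound for such a method, PNAG-POT, treating the Slater constant $\zeta$ as fixed. In this paper, we determine how far this bound can be improved. Normalize the transported mass to one and let $N=\min\{n,1/\zeta\}$, which has order $n$ whenever the marginals have bounded total mass. With the best fixed penalty and quadratic regularization weights, PNAG-POT with its standard step size takes $\Theta(\sqrt{nN}/\varepsilon)$ iterations in the worst case. For probability marginals, the correct exponent of $n$ is therefore $1$. If the parameters may change between restarts, the complexity drops to $\sqrt{nN/\varepsilon}$, up to a logarithmic factor, and doubling the penalty attains it. For $\varepsilon\ge N/n^3$, no stable schedule of penalties, step sizes and momentum coefficients beats this order, even if it is chosen with full knowledge of the instance. All the lower bounds come from one explicit family of transport problems.

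## 1 Introduction

Partial Optimal Transport (POT) asks for the cheapest way to move a given amount of mass between two distributions [1]. Large instances are commonly solved by first-order methods whose iterations cost $\widetilde{\mathcal O}(n^2)$. Methods built on entropic geometry reach accuracy $\varepsilon$ in $\widetilde{\mathcal O}(1/\varepsilon)$ iterations [2, 3], but their iterates are dense.

Euclidean methods are attractive because they produce exact zeros [4]. For balanced transport with quadratic regularization, Pasechnyuk et al. [5] obtain $\mathcal O(n/\varepsilon)$ iterations. Bounds that are polylogarithmic in $1/\varepsilon$ are also known, with much higher powers of $n$ [6] or a dependence on the precision of the data [7, 8].

Nguyen et al. [9] recently proposed PNAG-POT. It applies Nesterov's method to a quadratic exterior penalty, projects onto a simplex at each step, and rounds the last iterate. Their bound is $\mathcal O(n^{7/8}\varepsilon^{-1}\ln(n/\varepsilon))$ iterations. This expression suppresses a Slater constant $\zeta$, and probability marginals force $\zeta\le 1/n$. It is therefore unclear whether the method needs fewer than $n/\varepsilon$ iterations, and how much could be gained by tuning it differently.

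General theory does not settle these questions. Quadratic penalty methods achieve $\mathcal O(1/\varepsilon)$ rates for linearly constrained convex programs [10], and homotopy schemes are faster under error bounds whose constants depend on the instance [11]. The $\Omega(1/\varepsilon)$ lower bounds of [12] use constraint matrices that do not come from transport. Lin, Ho and Jordan [13] exposed a similar hidden dimension factor in the analysis of an entropic solver. Their example bounds a constant in that analysis, whereas we bound the number of iterations actually performed.

**Contributions:** Let $N$ be the effective size of Definition 2.1, which is essentially $\min\{n,1/\zeta\}$. Our results are as follows.

- We prove that PNAG-POT needs $\Omega(\sqrt{nN}/\varepsilon)$ iterations for every fixed choice of the penalty and quadratic regularization weights (Theorem 4.5), and we give a choice that attains this bound (Theorem 5.1). For bounded marginals the answer is $\Theta(n/\varepsilon)$, while the parameters of [9] take $\Omega(n^{7/4}/\varepsilon)$ iterations. For constant $\zeta$, the exponent $7/8$ improves to exactly $1/2$.

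- We prove that $\Omega(\sqrt{nN/\varepsilon})$ iterations are needed under arbitrary restarts and changes of parameters (Theorem 4.4). We also prove a bound of $\Omega(\min\{\sqrt{nN/\varepsilon},n^2\})$ for every stable schedule and every smooth symmetric regularizer (Theorem 4.2). At constant accuracy, this whole class needs $\Omega(n)$ iterations on probability marginals, where entropic methods need polylogarithmically many.

- We show that doubling the penalty takes $\mathcal O(\sqrt{nN/\varepsilon}\,\log^{3/2}\min\{n,1/\varepsilon\})$ iterations (Theorem 5.3). The constant is absolute, and no Slater or nondegeneracy condition is required. Thus the previous lower bound is tight up to a logarithmic factor, and the $n/\varepsilon$ rate of [5] improves to $\widetilde{\mathcal O}(n/\sqrt\varepsilon)$.

## 2 Preliminaries

### 2.1 Partial Optimal Transport and its Penalized Form

All matrix norms are entrywise, and $(\cdot)_+$ is the entrywise positive part. We divide all masses by the transported mass $s$ and all costs by $\|\mathbf C\|_\infty$. Thus $s=1$, $0\le C_{ij}\le1$, and the marginals $\mathbf r,\mathbf c\in\mathbb R^n_+$ satisfy $\|\mathbf r\|_1,\|\mathbf c\|_1\ge1$. Let

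$$
\mathcal S=\{\mathbf X\in\mathbb R_+^{n\times n}:\|\mathbf X\|_1=1\},\qquad
\mathcal U=\{\mathbf X\in\mathcal S:\mathbf X\mathbf 1\le\mathbf r,\ \mathbf X^\top\mathbf 1\le\mathbf c\},
$$

and $\mathbf{POT}=\min_{\mathcal U}\langle\mathbf C,\mathbf X\rangle$. The excess vector of $\mathbf X$ is

$$
\mathbf e(\mathbf X)=\big((\mathbf X\mathbf 1-\mathbf r)_+,\ (\mathbf X^\top\mathbf 1-\mathbf c)_+\big).
$$

We write $v(\mathbf X)=\|\mathbf e(\mathbf X)\|_1=v_r(\mathbf X)+v_c(\mathbf X)$, where the two terms collect the rows and the columns.

Let $R$ be $L$-smooth and $\mu$-strongly convex on $\mathbb R^{n\times n}$, where $\mu=0$ is allowed. Following [9], for $\eta,\alpha\ge0$ we set

$$
f_\eta(\mathbf X)=\langle\mathbf C,\mathbf X\rangle+\eta R(\mathbf X),\qquad
P(\mathbf X,\alpha)=\alpha\|\mathbf e(\mathbf X)\|_2^2,\qquad
F_\eta(\cdot,\alpha)=f_\eta+P(\cdot,\alpha).
$$

The map from a matrix to its two marginals has operator norm $\sqrt{2n}$. Hence $F_\eta(\cdot,\alpha)$ is $\beta$-smooth with $\beta=\eta L+4n\alpha$. The *quadratic regularizer* is $R=\frac12\|\cdot\|_2^2$, for which $\mu=L=1$.

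**Definition 2.1 (Effective size).** Slater's condition holds with constant $\zeta>0$ if some plan in $\mathcal S$ satisfies all marginal inequalities with slack at least $\zeta$. In that case we put $N=\min\{n,\max\{1,1/\zeta\}\}$. If no such constant is given, we put $N=n$.

Slater's condition implies $r_i,c_j\ge\zeta$, so $N\ge n/\|\mathbf r\|_1$. It also implies that a plan in $\mathcal S$ violates at most $N$ row constraints and at most $N$ column constraints. By the Cauchy–Schwarz inequality,

$$
P(\mathbf X,\alpha)\ge\frac{\alpha}{2N}\,v(\mathbf X)^2\qquad\text{for all }\mathbf X\in\mathcal S. \tag{1}
$$

### 2.2 ROUND-POT and PNAG-POT

The procedure ROUND-POT of [3] adapts the rounding of [14] to POT. On an input $\mathbf X\in\mathcal S$ it acts as follows. Put $\mathbf p=(\mathbf r-\mathbf X\mathbf 1)_+$, so that $\|\mathbf p\|_1=\|\mathbf r\|_1-1+v_r(\mathbf X)$. The target row sums are

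$$
\bar{\mathbf r}=\mathbf r-\mathbf p+\frac{v_r(\mathbf X)}{\|\mathbf p\|_1}\,\mathbf p,
$$

where the last term is zero if $v_r(\mathbf X)=0$. The target column sums $\bar{\mathbf c}$ are defined likewise. Then

$$
X'_{ij}=X_{ij}\min\Big\{1,\frac{\bar r_i}{(\mathbf X\mathbf 1)_i}\Big\}\min\Big\{1,\frac{\bar c_j}{(\mathbf X^\top\mathbf 1)_j}\Big\},\qquad
\mathbf W=\frac{(\bar{\mathbf r}-\mathbf X'\mathbf 1)(\bar{\mathbf c}-\mathbf X'^\top\mathbf 1)^\top}{1-\|\mathbf X'\|_1}.
$$

Zero entries of $\mathbf X$ stay zero in $\mathbf X'$, and $\mathbf W=0$ if $\mathbf X'=\mathbf X$. The output is $\bar{\mathbf X}=\mathbf X'+\mathbf W$.

**Lemma 2.2.** *For $\mathbf X\in\mathcal S$, we have $\bar{\mathbf X}\in\mathcal U$, $0\le\mathbf X'\le\mathbf X$, $\mathbf W\ge0$, and*

$$
\|\mathbf W\|_1\le v(\mathbf X),\qquad (\bar{\mathbf X}\mathbf 1)_i\ge\frac{r_i}{\|\mathbf r\|_1}\,v_r(\mathbf X).
$$

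*Moreover, if $f(\mathbf X)=\sum_{i,j}f_{ij}(X_{ij})$ with $0\le f_{ij}'\le1$ on $[0,1]$, then for every $\alpha>0$,*

$$
f(\bar{\mathbf X})\le f(\mathbf X)+v(\mathbf X)\le f(\mathbf X)+P(\mathbf X,\alpha)+\frac N{2\alpha}. \tag{2}
$$

*Proof* We have $\min\{\mathbf r,\mathbf X\mathbf 1\}\le\bar{\mathbf r}\le\mathbf r$ and $\|\bar{\mathbf r}\|_1=1$, and likewise for the columns. The marginals of $\mathbf X'$ do not exceed the targets. So $\mathbf W\ge0$, and $\bar{\mathbf X}$ has marginals $\bar{\mathbf r}$ and $\bar{\mathbf c}$.

Row scaling alone removes mass $v_r$, and column scaling alone removes mass $v_c$. Since $1-ab\le(1-a)+(1-b)$ on $[0,1]^2$, we get $\|\mathbf W\|_1=\|\mathbf X-\mathbf X'\|_1\le v$. Next, $\mathbf p\le\mathbf r$ and $v_r\le\|\mathbf p\|_1\le\|\mathbf r\|_1$ give $\bar r_i\ge r_iv_r/\|\mathbf r\|_1$.

Finally, $f(\bar{\mathbf X})\le f(\mathbf X')+\|\mathbf W\|_1\le f(\mathbf X)+v$. The last inequality in (2) follows from (1) and $v-\alpha v^2/(2N)\le N/(2\alpha)$. ∎

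**Definition 2.3 ($\varepsilon$-successful plan).** A plan $\mathbf X\in\mathcal S$ is $\varepsilon$-successful if $\langle\mathbf C,\bar{\mathbf X}\rangle\le\mathbf{POT}+\varepsilon$.

By (2), every $\mathbf X\in\mathcal S$ with $\langle\mathbf C,\mathbf X\rangle\le\mathbf{POT}+\varepsilon/2$ and $v(\mathbf X)\le\varepsilon/2$ is $\varepsilon$-successful. Our lower bounds therefore also apply to this criterion, which involves no rounding.

We use PNAG-POT [9, Algorithm 3] with its standard step size $t=1/\beta$ and with $\theta_0=1$. Let $\alpha>0$, $q=\eta\mu/\beta<1$ and $\mathbf V^0=\mathbf X^0\in\mathcal S$. For $i\ge1$, let $\theta_i\in(0,1)$ solve

$$
\theta_i^2=(1-\theta_i)\theta_{i-1}^2+q\theta_i. \tag{3}
$$

With $\Pi$ the Euclidean projection onto $\mathcal S$, the iteration can be written as

$$
\begin{aligned}
\mathbf Y^i&=\frac{(1-\theta_i)\mathbf X^i+(\theta_i-q)\mathbf V^i}{1-q},\\
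\mathbf X^{i+1}&=\Pi\big(\mathbf Y^i-t\nabla F_\eta(\mathbf Y^i,\alpha)\big),\\
\mathbf V^{i+1}&=\mathbf X^i+(\mathbf X^{i+1}-\mathbf X^i)/\theta_i .
\end{aligned} \tag{4}
$$

The next lemma collects standard facts about Nesterov's method [15]. Appendix A proves them in the form we need.

**Lemma 2.4.** *The sequence $\theta_i$ is nonincreasing, and $\theta_{k-1}\ge1/k$. With $\mathbf X^{-1}=\mathbf X^0$, we have $\mathbf Y^i=\mathbf X^i+m_i(\mathbf X^i-\mathbf X^{i-1})$ for some $m_i\in[0,1]$. For all $\mathbf Z\in\mathcal S$ and $k\ge1$,*

$$
F_\eta(\mathbf X^k,\alpha)-F_\eta(\mathbf Z,\alpha)+\frac{\beta\theta_{k-1}^2}2\|\mathbf V^k-\mathbf Z\|_2^2
\le\frac\beta2\min\Big\{\theta_{k-1}^2,\frac4{k^2}\Big\}\|\mathbf X^0-\mathbf Z\|_2^2. \tag{5}
$$

## 3 A Hard Instance for the Penalty Method

Our instance has two entries that must receive constant mass, although they are only slightly cheaper than a large background block. They fill quickly only if the step size is large. The instance also has many cheap rows of small capacity. These rows absorb the mass unless the penalty is large, and a large penalty forces a small step size.

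### 3.1 Construction

Throughout Sections 3 and 4, we fix

$$
n\ge512,\qquad N\in\{4,8,12,\dots\}\text{ with }N\le n,\qquad 0<\varepsilon\le2^{-14},\qquad g=16\varepsilon.
$$

Let $J=\{4,\dots,n\}$. Split the rows $4,\dots,n$ into a set $I_0$ of $N/4$ rows and a set $I_1$ containing the rest. Then $|I_1|,|J|\ge n/2$. The costs are

$$
C_{ij}=\begin{cases}
0,&(i,j)\in I_0\times J,\\
1/2,&(i,j)\in I_1\times J,\\
(1-g)/2,&(i,j)\in\{(1,1),(2,2)\},\\
1,&\text{otherwise.}
\end{cases}
$$

The capacities are

$$
r_1=r_2=c_1=c_2=\tfrac14,\qquad r_i=\tfrac1N\ \ (i\in I_0),\qquad r_i=\tfrac4N\ \ (i\in I_1),\qquad c_j=\tfrac4N\ \ (j\in J),
$$

together with $r_3=4(n+3)/N+\frac14$ and $c_3=4(n+3)/N-\frac12$. Thus $\|\mathbf r\|_1=\|\mathbf c\|_1=8n/N$ and $r_3\ge\|\mathbf r\|_1/2$.

The uniform plan on $I_1\times J$ shows that Slater's condition holds with $\zeta=1/N$, so the effective size is $N$. When $N=n$, dividing all masses by $8$ gives two probability vectors with transported mass $s=1/8$.

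Call a matrix *invariant* if it is unchanged by each of the following operations:

- permuting the rows in $I_0$, the rows in $I_1$, or the columns in $J$;
- exchanging the indices $1$ and $2$ in the rows and columns simultaneously.

An invariant matrix $\mathbf X$ has $X_{11}=X_{22}$. It takes a single value $X_{I_0}$ on $I_0\times J$ and a single value $X_{I_1}$ on $I_1\times J$. If it lies in $\mathcal S$, then

$$
0\le X_{I_0}\le\frac8{nN},\qquad 0\le X_{I_1}\le\frac4{n^2}. \tag{6}
$$

Call $R$ *symmetric* if it is unchanged by all permutations of the $n^2$ entries. The quadratic regularizer and the elastic net with uniform weights are examples. For symmetric $R$, gradient steps, projections and linear combinations all preserve invariance.

**Lemma 3.1.** *If $\mathbf X\in\mathcal S$ is invariant and $\varepsilon$-successful, then $X_{11}\ge1/16$ and $v_r(\mathbf X)\le4\varepsilon$.*

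*Proof* Put mass $\frac14$ on each of $(1,1)$ and $(2,2)$, and spread mass $\frac14$ uniformly on each of $I_0\times J$ and $I_1\times J$. This plan is feasible, so $\mathbf{POT}\le\frac38-\frac g4$. The feasible plan $\bar{\mathbf X}$ has mass at most $\frac14$ in the rows $I_0$. Comparing each cost with $\frac12$ gives

$$
\langle\mathbf C,\bar{\mathbf X}\rangle\ge\tfrac38-\tfrac g2(\bar X_{11}+\bar X_{22})+\tfrac12(\bar{\mathbf X}\mathbf 1)_3 .
$$

Consequently,

$$
\varepsilon\ge8\varepsilon\big(\tfrac12-\bar X_{11}-\bar X_{22}\big)+\tfrac12(\bar{\mathbf X}\mathbf 1)_3,
$$

and both terms on the right are nonnegative. Lemma 2.2 gives $(\bar{\mathbf X}\mathbf 1)_3\ge v_r(\mathbf X)/2$, so $v_r(\mathbf X)\le4\varepsilon$. We also obtain $\bar X_{11}+\bar X_{22}\ge\frac38$.

Write $\mathbf W=\mathbf a\mathbf b^\top$ with $\mathbf a,\mathbf b\ge0$. Then $W_{11}+W_{22}\le\max\{a_1,a_2\}(b_1+b_2)\le\frac14$, because the middle expression is at most the sum of row $1$ or row $2$ of $\bar{\mathbf X}$. Since $\bar{\mathbf X}\le\mathbf X+\mathbf W$, we conclude that $2X_{11}\ge\frac18$. ∎

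### 3.2 Progress in One Gradient Step

To track $X_{11}$, we use two linear potentials on invariant matrices:

$$
\psi_\lambda(\mathbf X)=X_{11}-(1-\lambda)X_{I_1}-\lambda X_{I_0},\qquad\lambda\in\{0,g\}.
$$

Both vanish on constant matrices. In addition, $\psi_g(\mathbf C)=0$. For this reason, the progress of $\psi_g$ is controlled by the product $t\alpha$, however large $t$ itself may be.

**Lemma 3.2.** *Let $R$ be symmetric, let $\mathbf X,\mathbf X^-\in\mathcal S$ be invariant, and let $m\in[0,1]$ and $t,\eta,\alpha\ge0$. Put $\mathbf Y=\mathbf X+m(\mathbf X-\mathbf X^-)$ and $\mathbf X^+=\Pi(\mathbf Y-t\nabla F_\eta(\mathbf Y,\alpha))$. If $X^+_{11}>0$, then*

$$
\psi_\lambda(\mathbf X^+)\le\psi_\lambda\big(\mathbf Y-t\eta\nabla R(\mathbf Y)\big)+t\Phi_\lambda,\qquad\text{where }\ \Phi_0=\frac g2,\quad\Phi_g=\frac{16g\alpha}N.
$$

*Proof* Let $\mathbf Z=\mathbf Y-t\nabla F_\eta(\mathbf Y,\alpha)$. The simplex projection has the form $X^+_{ij}=(Z_{ij}+\nu)_+$ for a scalar $\nu$. Thus $X^+_{ij}\ge Z_{ij}+\nu$ everywhere, with equality at $(1,1)$. It follows that $\psi_\lambda(\mathbf X^+)\le\psi_\lambda(\mathbf Z)$.

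We have $\mathbf Y\le2\mathbf X$ entrywise. By invariance, each row of $\mathbf Y$ in $I_1$ and each column in $J$ has sum at most $4/n\le4/N$, so none of them has any excess. Each row in $I_0$ has sum at most $8/N$. Hence $\nabla P(\mathbf Y,\alpha)$ vanishes on $I_1\times J$, is at most $16\alpha/N$ on $I_0\times J$, and is nonnegative at $(1,1)$. Therefore

$$
-\psi_\lambda\big(\mathbf C+\nabla P(\mathbf Y,\alpha)\big)\le\frac{g-\lambda}2+\frac{16\lambda\alpha}N=\Phi_\lambda. \qquad\blacksquare
$$

## 4 Lower Bounds on the Iteration Complexity

All theorems in this section concern the instance of Section 3, with the uniform matrix $\mathbf 1\mathbf 1^\top/n^2$ as the initial point. We write

$$
h=\frac{4g}{nN}=\frac{64\varepsilon}{nN}.
$$

### 4.1 Arbitrary Schedules

We first allow every parameter to change at every iteration. Let $R$ be symmetric, set $\mathbf X^{-1}=\mathbf X^0$, and consider

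$$
\mathbf Y^i=\mathbf X^i+m_i(\mathbf X^i-\mathbf X^{i-1}),\qquad
\mathbf X^{i+1}=\Pi\big(\mathbf Y^i-t_i\nabla F_{\eta_i}(\mathbf Y^i,\alpha_i)\big). \tag{7}
$$

We require $m_i\in[0,1]$, $t_i,\eta_i,\alpha_i\ge0$ and $t_i\eta_iL\le1$. These numbers may depend on the instance in any way.

Let $\tau_i=4n\alpha_it_i$ be the step size relative to the smoothness constant of the penalty. Define polynomials by $\phi_{-1}=\phi_0=1$ and

$$
\phi_{i+1}(z)=(1-\tau_iz)\big(\phi_i(z)+m_i(\phi_i(z)-\phi_{i-1}(z))\big).
$$

Thus $\phi_k(z)$ is the factor by which the schedule multiplies the error on a scalar quadratic of relative curvature $z$.

**Definition 4.1 (Stable schedule).** For $\Lambda\ge1$, a schedule of length $k$ is $\Lambda$-stable if

$$
\frac1k\sum_{i<k}\tau_i\le\Lambda\qquad\text{or}\qquad\max_{0\le z\le1}|\phi_k(z)|\le\Lambda.
$$

The first condition holds with $\Lambda=1$ whenever $t_i\le1/(\eta_iL+4n\alpha_i)$. The second also admits very long steps, such as Chebyshev steps. Bounding first-order methods through such polynomials is a classical idea; see, for example, [16].

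**Theorem 4.2.** *If a $\Lambda$-stable schedule of length $k$ produces an $\varepsilon$-successful plan $\mathbf X^k$, then*

$$
k\ge\frac1{144}\min\Big\{\sqrt{\frac{nN}{\Lambda\varepsilon}},\ n^2\Big\}.
$$

*Proof* We first control the regularizer. Let $\mathbf G(\mathbf Y)=\mathbf Y-t_i\eta_i\nabla R(\mathbf Y)$, and let $\mathbf Y'$ be obtained from $\mathbf Y$ by exchanging the entries at two positions $a$ and $b$. Convexity and $t_i\eta_iL\le1$ give

$$
0\le\langle\mathbf G(\mathbf Y)-\mathbf G(\mathbf Y'),\mathbf Y-\mathbf Y'\rangle\le\|\mathbf Y-\mathbf Y'\|_2^2.
$$

By symmetry, this reads $0\le(G_a-G_b)(Y_a-Y_b)\le(Y_a-Y_b)^2$, where $G_a,G_b$ are entries of $\mathbf G(\mathbf Y)$. Symmetry also gives $G_a=G_b$ when $Y_a=Y_b$. Hence $G_a-G_b\le(Y_a-Y_b)_+$.

Put $\Delta_1=Y^i_{11}-Y^i_{I_1}$ and $\Delta_0=Y^i_{11}-Y^i_{I_0}$. Their weighted mean $(1-g)\Delta_1+g\Delta_0$ is $\psi_g(\mathbf Y^i)$, and at most one of them exceeds this mean. Therefore

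$$
\psi_g(\mathbf G(\mathbf Y^i))\le(1-g)(\Delta_1)_++g(\Delta_0)_+\le\psi_g(\mathbf Y^i)_++g|\Delta_1-\Delta_0|.
$$

By (6) and $m_i\le1$, we have $|\Delta_1-\Delta_0|\le24/(nN)$. The last term is thus at most $6h$.

Let $u_i=\psi_g(\mathbf X^i)$. At iteration $i$ we have $t_i\Phi_g=h\tau_i$, so Lemma 3.2 gives

$$
u_{i+1}\le\big(u_i+m_i(u_i-u_{i-1})\big)_++h(\tau_i+6). \tag{8}
$$

This inequality also holds when $X^{i+1}_{11}=0$, because then $u_{i+1}\le0$. With $\kappa=4/n^2+2h$, the bounds (6) give $0\le X^i_{11}\le u_i+\kappa$.

Next, define $d_{-1}=0$ and $d_i=m_id_{i-1}+\tau_i\ge0$. We claim that

$$
\sum_{i<k}d_i\le2\Lambda k^2. \tag{9}
$$

Under the first stability condition, each $d_i$ is at most $\sum_{j<k}\tau_j\le\Lambda k$, which gives (9). For the second, note that $\phi_i(0)=1$. Differentiating the recursion at $0$ gives $\sum_{i<k}d_i=-\phi_k'(0)$. Markov's inequality [17] states that $\max_{[0,1]}|\phi'|\le2k^2\max_{[0,1]}|\phi|$ for every polynomial of degree at most $k$. This proves (9) in the second case as well.

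Let $j<k$ be the last index with $\psi_g(\mathbf Y^j)\le0$. It exists because $\psi_g(\mathbf Y^0)=0$. By (8) and $u_j\ge-\kappa$,

$$
u_{j+1}-u_j\le u_{j+1}+\kappa\le\kappa+h(d_j+6).
$$

For $j<i<k$, the positive part in (8) can be dropped. Induction then gives

$$
u_{i+1}-u_i\le\kappa+h\big(d_i+6(i+1)\big).
$$

Adding these increments to the bound on $u_{j+1}+\kappa$, we obtain

$$
X^k_{11}\le u_k+\kappa\le k\kappa+2\Lambda hk^2+3hk(k+1)\le\frac{4k}{n^2}+\frac{640\Lambda\varepsilon k^2}{nN}.
$$

By Lemma 3.1, one of the last two terms is at least $1/32$. The theorem follows, since $32\cdot640<144^2$. ∎

### 4.2 PNAG-POT with Restarts

For $\Lambda=1$, the term $n^2$ in Theorem 4.2 matters only when $\varepsilon<N/n^3$. For iteration (4) we can remove it by tracking the auxiliary sequence $\mathbf V^i$. We will use that every invariant matrix $\mathbf Z$, of any sign, satisfies

$$
|\psi_\lambda(\mathbf Z)-Z_{11}|\le\Big(\frac2n+g\Big)\|\mathbf Z\|_2\le\frac{\|\mathbf Z\|_2}{128}. \tag{10}
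$$

**Lemma 4.3.** *Run (4) with the quadratic regularizer, any $\eta\ge0$ and $\alpha>0$, and any invariant $\mathbf X^0\in\mathcal S$. Then, for $\lambda\in\{0,g\}$ and $k\ge1$,*

$$
\psi_\lambda(\mathbf X^k)\le\max\Big\{\psi_\lambda(\mathbf X^0),\frac3{128}\Big\}+\frac{\Phi_\lambda}{\beta\theta_{k-1}^2}.
$$

*Proof* Let $M$ denote the maximum in the statement. Applying (5) with a minimizer $\mathbf Z$ of $F_\eta(\cdot,\alpha)$ over $\mathcal S$ gives $\|\mathbf V^i\|_2\le1+\sqrt2<3$. We prove by induction that

$$
\theta_i^2\psi_\lambda(\mathbf V^{i+1})\le\theta_i^2M+t\Phi_\lambda. \tag{11}
$$

If $X^{i+1}_{11}=0$, then $V^{i+1}_{11}\le0$, and (10) gives $\psi_\lambda(\mathbf V^{i+1})\le3/128\le M$. Otherwise, since $t\eta=q$, Lemmas 2.4 and 3.2 give

$$
\psi_\lambda\big(\mathbf X^{i+1}-(1-q)\mathbf Y^i\big)\le t\Phi_\lambda.
$$

For $i=0$ this implies (11), because $\mathbf V^1=\mathbf X^1$ and $\mathbf Y^0=\mathbf X^0$. For $i\ge1$, equations (3) and (4) give the identity

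$$
\theta_i^2\mathbf V^{i+1}=\theta_i\big(\mathbf X^{i+1}-(1-q)\mathbf Y^i\big)+(1-\theta_i)\theta_{i-1}^2\mathbf V^i.
$$

Hence, by the induction hypothesis and (3),

$$
\theta_i^2\psi_\lambda(\mathbf V^{i+1})\le\theta_it\Phi_\lambda+(1-\theta_i)(\theta_{i-1}^2M+t\Phi_\lambda)\le\theta_i^2M+t\Phi_\lambda.
$$

This proves (11). The lemma follows because $\mathbf X^k$ is a convex combination of $\mathbf V^1,\dots,\mathbf V^k$ and $\theta_i$ is nonincreasing. ∎

A *restarted run* is a sequence of stages of (4). Each stage has its own length and its own parameters $\eta$ and $\alpha$, and it begins at the last iterate of the preceding stage.

**Theorem 4.4.** *If a restarted run with the quadratic regularizer reaches an $\varepsilon$-successful plan after $k$ iterations in total, then*

$$
k\ge\frac1{46}\sqrt{\frac{nN}\varepsilon}.
$$

*Proof* Every stage has $\Phi_g/\beta\le h$, because $\beta\ge4n\alpha$. By Lemmas 2.4 and 4.3, a stage of length $k_j$ increases $\max\{\psi_g,3/128\}$ by at most $hk_j^2$. By (10), the final plan therefore satisfies

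$$
X_{11}\le\frac1{32}+h\sum_jk_j^2\le\frac1{32}+hk^2.
$$

Lemma 3.1 now gives $k^2\ge nN/(2048\varepsilon)$. ∎

### 4.3 PNAG-POT with Fixed Parameters

With a single stage, the penalty must be large enough for the final accuracy from the very first iteration. The proof also has to exclude an early iterate that happens to round well.

**Theorem 4.5.** *Run (4) with the quadratic regularizer and any $\eta\ge0$ and $\alpha>0$. If $\mathbf X^k$ is $\varepsilon$-successful, then*

$$
\alpha\ge\frac N{10^4\,\varepsilon}\qquad\text{and}\qquad k\ge\frac18\sqrt{\frac{n\alpha}\varepsilon}\ge\frac{\sqrt{nN}}{800\,\varepsilon}.
$$

*Proof* Lemma 3.1, inequality (10) and Lemma 4.3 with $\lambda=0$ give

$$
\frac1{16}\le X^k_{11}\le\frac1{32}+\frac{8\varepsilon}{\beta\theta_{k-1}^2}.
$$

Thus $\beta\theta_{k-1}^2\le256\varepsilon$. Since $\theta_{k-1}\ge1/k$ and $\beta\ge4n\alpha$, we get $k^2\ge n\alpha/(64\varepsilon)$.

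The same inequality shows that $\mathbf X^k$ nearly minimizes the penalized objective. The uniform matrix is within Euclidean distance $1$ of every point of $\mathcal S$, so (5) gives

$$
F_\eta(\mathbf X^k,\alpha)-F_\eta(\mathbf Z,\alpha)\le128\varepsilon\qquad\text{for all }\mathbf Z\in\mathcal S. \tag{12}
$$

Obtain $\mathbf Z$ from $\mathbf X^k$ by removing mass $512\varepsilon\le1/32$ from $(1,1)$ and spreading it uniformly on $I_0\times J$. We compare the three terms of the objective.

- The transport cost decreases by $256(1-g)\varepsilon\ge240\varepsilon$.
- The regularizer does not increase. Indeed, $Z_{11}\ge1/32\ge Z_{I_0}$, so mass moves from a larger entry to smaller ones throughout the transfer.
- The penalty increases by at most $4\alpha(516\varepsilon)^2/N$. Only the rows in $I_0$ and the columns in $J$ gain mass. These columns still have equal sums, at most $2/n$, and hence no excess. The $N/4$ rows in $I_0$ have equal excesses, whose total is at most $v_r(\mathbf X^k)+512\varepsilon\le516\varepsilon$ by Lemma 3.1.

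By (12), $4\alpha(516\varepsilon)^2/N\ge112\varepsilon$. This implies $\alpha\ge N/(10^4\varepsilon)$ and completes the proof. ∎

**Remark 4.6.** The penalty prescribed in [9] satisfies $\alpha=\Omega(\sqrt n/(\zeta^2\varepsilon))$. On our instance with $N=n$, Theorem 4.5 shows that this choice takes $\Omega(n^{7/4}/\varepsilon)$ iterations. This agrees with the explicit bound of [9] once $\zeta$ is retained. The simplified bound $\widetilde{\mathcal O}(n^{7/8}/\varepsilon)$, however, fails on probability marginals for every method covered in this section, with $\Lambda$ bounded. To see this, fix $\varepsilon=2^{-14}$ and let $N=n\to\infty$.

## 5 Matching Upper Bounds

We now return to an arbitrary instance of effective size $N$ and let $0<\varepsilon\le1$.

### 5.1 Fixed Parameters

**Theorem 5.1.** *Let $\mathbf X^*$ be an optimal POT plan. Run (4) from the uniform matrix with the quadratic regularizer, $0\le\eta\le\varepsilon/2$ and $\alpha=N/\varepsilon$. Then $\mathbf X^k$ is $\varepsilon$-successful for every $k\ge7\|\mathbf X^*\|_2\sqrt{nN}/\varepsilon$. In particular, $\lceil7\sqrt{nN}/\varepsilon\rceil$ iterations suffice.*

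*Proof* We have $\beta\le5nN/\varepsilon$ and $\|\mathbf X^0-\mathbf X^*\|_2\le\|\mathbf X^*\|_2\le1$. Also, $F_\eta(\mathbf X^*,\alpha)\le\mathbf{POT}+\varepsilon/4$. Apply (2) to the linear cost, and then (5) with $\mathbf Z=\mathbf X^*$:

$$
\langle\mathbf C,\bar{\mathbf X}^k\rangle\le F_\eta(\mathbf X^k,\alpha)+\frac\varepsilon2\le\mathbf{POT}+\frac\varepsilon4+\frac{10\varepsilon}{49}+\frac\varepsilon2\le\mathbf{POT}+\varepsilon. \qquad\blacksquare
$$

Since $\|\mathbf X^*\|_2^2\le\max_ir_i$, the bound becomes $\mathcal O(\sqrt n/\varepsilon)$ when all row capacities are $\mathcal O(1/n)$. The unequal capacities in Section 3 are therefore essential.

### 5.2 Proximity Between Two Penalized Problems

Doubling the penalty doubles the smoothness constant and roughly halves the excess. The next lemma shows that the squared distance to a good point for the new problem is at most proportional to the excess. These two effects cancel.

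Proving proximity by flow decomposition is a classical technique, which underlies the scaling methods of [18] and the first-order method of [6]. Here we use it to carry the objective error from one penalty to another without loss.

**Lemma 5.2.** *Let $f$ be a sum of convex functions of single entries. For $\alpha,\alpha'\ge0$, put $F=f+P(\cdot,\alpha)$ and $F'=f+P(\cdot,\alpha')$. Let $\mathbf X,\mathbf Z\in\mathcal S$ and $w=v(\mathbf X)+v(\mathbf Z)$. Then there is a plan $\widehat{\mathbf Z}\in\mathcal S$ such that*

$$
F'(\widehat{\mathbf Z})-F'(\mathbf Z)\le F(\mathbf X)-\min_{\mathcal S}F,\qquad
\|\widehat{\mathbf Z}-\mathbf X\|_2^2\le2w\min\{1,nw\}.
$$

*Proof* Build a network with a source, a sink, a node for each row and each column, and an arc from every row to every column. Join the source to row $i$ by two parallel arcs: a *regular* arc of capacity $r_i$ and an uncapacitated *overflow* arc. Join each column $j$ to the sink in the same way, using $c_j$.

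A plan in $\mathcal S$ defines a flow of value one if the regular arcs are filled first. Its values on the overflow arcs then form its excess vector. Let $x$ and $z$ be the flows of $\mathbf X$ and $\mathbf Z$.

The difference $z-x$ is a circulation. By the flow decomposition theorem [19], it is a nonnegative combination of simple cycles, each of which traverses its arcs in the direction given by the sign of $z-x$. Let $d$ be the part formed by the cycles that use an overflow arc. There is no cancellation on any arc, so these cycles have total weight at most $\|\mathbf e(\mathbf Z)-\mathbf e(\mathbf X)\|_1\le w$.

The flows $x+d$ and $z-d$ lie between $x$ and $z$ on every arc. They are therefore nonnegative flows of value one that respect the capacities. Let $\widehat{\mathbf Z}$ and $\widehat{\mathbf X}$ be their respective restrictions to the row–column arcs. Both lie in $\mathcal S$.

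On the overflow arcs, $x+d=z$ and $z-d=x$. Hence

$$
\mathbf e(\widehat{\mathbf Z})\le\mathbf e(\mathbf Z),\qquad\mathbf e(\widehat{\mathbf X})\le\mathbf e(\mathbf X).
$$

Furthermore, $\widehat{\mathbf X}+\widehat{\mathbf Z}=\mathbf X+\mathbf Z$, and both new plans lie entrywise between the old ones. Convexity in each entry gives $f(\widehat{\mathbf X})+f(\widehat{\mathbf Z})\le f(\mathbf X)+f(\mathbf Z)$. Thus

$$
F(\widehat{\mathbf X})+F'(\widehat{\mathbf Z})\le F(\mathbf X)+F'(\mathbf Z),
$$

which proves the first claim.

For the second, put $\mathbf D=\widehat{\mathbf Z}-\mathbf X$. Then $\|\mathbf D\|_\infty\le w$ and $\|\mathbf D\|_1\le\|\mathbf Z-\mathbf X\|_1\le2$. A simple cycle contains at most $2n$ row–column arcs, so also $\|\mathbf D\|_1\le2nw$. The claim follows from $\|\mathbf D\|_2^2\le\|\mathbf D\|_\infty\|\mathbf D\|_1$. ∎

### 5.3 Iteration Complexity with Penalty Doubling

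> **Algorithm 1: PNAG-POT with penalty doubling**
>
> **Input:** accuracy $\varepsilon$, effective size $N$, weight $\eta\ge0$, and any $\mathbf X_{-1}\in\mathcal S$.
>
> **Set:** $T=\lceil\log_2(1/\varepsilon)\rceil$, $\ a_j=\min\{1,9n2^{-j}\}^{1/3}$, and $A=\sum_{j=0}^Ta_j$.
>
> **For** $j=0,\dots,T$:
> 1. Put $\alpha_j=2^jN$ and $k_j=\big\lceil19a_j\sqrt{AnN/\varepsilon}\,\big\rceil$.
> 2. Run $k_j$ iterations of (4) on $F_\eta(\cdot,\alpha_j)$, starting from $\mathbf X_{j-1}$. Call the last iterate $\mathbf X_j$.
>
> **Output:** $\bar{\mathbf X}=\text{ROUND-POT}(\mathbf X_T)$.

**Theorem 5.3.** *Suppose that $\eta L\le nN$ and $f_\eta(\mathbf X)=\sum_{i,j}f_{ij}(X_{ij})$, with $0\le f'_{ij}\le1$ on $[0,1]$. Then Algorithm 1 returns $\bar{\mathbf X}\in\mathcal U$ with $f_\eta(\bar{\mathbf X})\le\min_{\mathcal U}f_\eta+\varepsilon$. Its total number of iterations is at most*

$$
19\big(10+\log_2\min\{n,1/\varepsilon\}\big)^{3/2}\sqrt{\frac{nN}\varepsilon}+T+1.
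$$

The case $\eta=0$ is POT itself. From the uniform matrix, Algorithm 1 then belongs to the classes of both Theorem 4.2, with $\Lambda=1$, and Theorem 4.4. After scaling the objective, the hypotheses also cover the quadratic and weighted elastic net problems of [9].

*Proof* Write $F_j=F_\eta(\cdot,\alpha_j)$, $F_j^*=\min_{\mathcal S}F_j$ and $f^*=\min_{\mathcal U}f_\eta$. Then $F_j^*\le f^*$, and $F_j$ has smoothness constant $\beta_j\le5nN2^j$.

We first show that, for $\mathbf X\in\mathcal S$,

$$
F_j(\mathbf X)\le F_j^*+2^{-j}\quad\Longrightarrow\quad v(\mathbf X)\le3\cdot2^{-j}. \tag{13}
$$

By (2), $F_j^*\le f^*\le f_\eta(\mathbf X)+v(\mathbf X)$. The hypothesis of (13) therefore gives $P(\mathbf X,\alpha_j)\le v(\mathbf X)+2^{-j}$. By (1), the number $y=2^jv(\mathbf X)$ satisfies $y^2\le2y+2$, so $y\le3$.

Let $\xi_j=F_j(\mathbf X_j)-F_j^*$. We prove by induction that

$$
\xi_j\le\frac\varepsilon{2A}\sum_{l=0}^ja_l. \tag{14}
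$$

The simplex has squared diameter at most $2$, and $a_0=1$. So (5) gives $\xi_0\le20nN/k_0^2\le\varepsilon/(2A)$.

Let $1\le j\le T$, and let $\mathbf Z$ minimize $F_j$ over $\mathcal S$. The induction hypothesis gives $\xi_{j-1}\le\varepsilon/2\le2^{-(j-1)}$. By (13),

$$
v(\mathbf X_{j-1})+v(\mathbf Z)\le9\cdot2^{-j}.
$$

Lemma 5.2 now provides $\widehat{\mathbf Z}\in\mathcal S$ with

$$
F_j(\widehat{\mathbf Z})\le F_j^*+\xi_{j-1},\qquad\|\widehat{\mathbf Z}-\mathbf X_{j-1}\|_2^2\le18\cdot2^{-j}a_j^3.
$$

Using $\widehat{\mathbf Z}$ as the comparison point in (5), we obtain

$$
\xi_j\le\xi_{j-1}+\frac{2\beta_j}{k_j^2}\cdot18\cdot2^{-j}a_j^3\le\xi_{j-1}+\frac{180\,nNa_j^3}{k_j^2}\le\xi_{j-1}+\frac{\varepsilon a_j}{2A}.
$$

This proves (14), and in particular $\xi_T\le\varepsilon/2$. By (2),

$$
f_\eta(\bar{\mathbf X})\le F_T(\mathbf X_T)+2^{-T-1}\le f^*+\varepsilon.
$$

The total number of iterations is at most $19A^{3/2}\sqrt{nN/\varepsilon}+T+1$. We have $A\le T+1$. Also, at most $1+\log_2(9n)$ of the $a_j$ equal one, and the others sum to at most $1/(1-2^{-1/3})<5$. Hence $A\le10+\log_2\min\{n,1/\varepsilon\}$. ∎

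## 6 Conclusions

The worst-case complexity of PNAG-POT with its standard step size is $\Theta(\sqrt{nN}/\varepsilon)$ for the best fixed parameters and $\widetilde\Theta(\sqrt{nN/\varepsilon})$ for the best restarts. For marginals of bounded mass, changing the penalty gives a quadratic improvement in $1/\varepsilon$, but no stable schedule removes the factor $n$.

Our lower bounds concern this family of methods and do not limit other POT solvers. They assume the uniform initial point and a symmetric regularizer, and they cover a line search only when the resulting run satisfies the hypotheses of Theorem 4.2. We leave open whether the logarithmic factor in Theorem 5.3 is necessary, and whether the term $n^2$ can be removed from Theorem 4.2.

## Appendix A: Proof of Lemma 2.4

*Proof* By (3), $\theta_i^2$ is a convex combination of $\theta_{i-1}^2$ and $q$. Induction gives $q\le\theta_i^2\le\theta_{i-1}^2$. Moreover,

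$$
\theta_{i-1}^{-2}\ge(1-\theta_i)\theta_i^{-2}\ge(\theta_i^{-1}-1)^2.
$$

Thus $\theta_i^{-1}\le\theta_{i-1}^{-1}+1$, and so $\theta_{k-1}\ge1/k$.

Let $\sigma_i=(\theta_i-q)/(1-q)\in[0,\theta_i]$. Then $\mathbf Y^i=\mathbf X^i+\sigma_i(\mathbf V^i-\mathbf X^i)$. For $i\ge1$, this has the stated form with $m_i=\sigma_i(1-\theta_{i-1})/\theta_{i-1}\in[0,1]$. For $i=0$, take $m_0=0$.

Write $F=F_\eta(\cdot,\alpha)$. Smoothness, the optimality of the projection and $q\beta$-strong convexity give, for every $\mathbf Q\in\mathcal S$,

$$
F(\mathbf X^{i+1})+\frac\beta2\|\mathbf Q-\mathbf X^{i+1}\|_2^2\le F(\mathbf Q)+\frac{\beta(1-q)}2\|\mathbf Q-\mathbf Y^i\|_2^2. \tag{15}
$$

Let $E_k$ be the left-hand side of (5). Taking $i=0$ and $\mathbf Q=\mathbf Z$ gives $E_1\le\frac\beta2\|\mathbf X^0-\mathbf Z\|_2^2$.

For $i\ge1$, take $\mathbf Q=(1-\theta_i)\mathbf X^i+\theta_i\mathbf Z$. Then

$$
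\mathbf Q-\mathbf X^{i+1}=\theta_i(\mathbf Z-\mathbf V^{i+1}),\qquad
\mathbf Q-\mathbf Y^i=\sigma_i(\mathbf Z-\mathbf V^i)+(\theta_i-\sigma_i)(\mathbf Z-\mathbf X^i).
$$

Convexity of the squared norm, together with (3), gives

$$
(1-q)\|\mathbf Q-\mathbf Y^i\|_2^2\le(1-\theta_i)\theta_{i-1}^2\|\mathbf Z-\mathbf V^i\|_2^2+q\theta_i(1-\theta_i)\|\mathbf Z-\mathbf X^i\|_2^2.
$$

Strong convexity gives

$$
F(\mathbf Q)\le(1-\theta_i)F(\mathbf X^i)+\theta_iF(\mathbf Z)-\frac{q\beta}2\theta_i(1-\theta_i)\|\mathbf Z-\mathbf X^i\|_2^2.
$$

Substituting both bounds into (15) yields $E_{i+1}\le(1-\theta_i)E_i$. Therefore $E_k\le\frac\beta2\pi_k\|\mathbf X^0-\mathbf Z\|_2^2$, where $\pi_k=\prod_{i=1}^{k-1}(1-\theta_i)$.

Equation (3) gives $\pi_k\le\theta_{k-1}^2$ by induction. Consequently,

$$
\frac1{\sqrt{\pi_{k+1}}}-\frac1{\sqrt{\pi_k}}=\frac{1-\sqrt{1-\theta_k}}{\sqrt{\pi_{k+1}}}\ge\frac{\theta_k}{2\sqrt{\pi_{k+1}}}\ge\frac12.
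$$

Hence $\pi_k\le4/k^2$ as well, which proves (5). ∎

## References

1. Chapel, L., Alaya, M.Z., Gasso, G.: Partial optimal transport with applications on positive-unlabeled learning. NeurIPS (2020)
2. Jambulapati, A., Sidford, A., Tian, K.: A direct $\widetilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. NeurIPS (2019)
3. Nguyen, A.D., Nguyen, T.D., Nguyen, Q.M., Nguyen, H.H., Nguyen, L.M., Toh, K.-C.: On partial optimal transport: revising the infeasibility of Sinkhorn and efficient gradient methods. AAAI (2024)
4. Blondel, M., Seguy, V., Rolet, A.: Smooth and sparse optimal transport. AISTATS (2018)
5. Pasechnyuk, D.A., Persiianov, M., Dvurechensky, P., Gasnikov, A.: Algorithms for Euclidean-regularised optimal transport. arXiv:2307.00321 (2023)
6. Cole, R., Hertrich, C., Tao, Y., Végh, L.A.: A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959 (2023)
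7. Hinder, O.: Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs. arXiv:2309.03988 (2023)
8. Lu, H., Yang, J.: PDOT: a practical primal-dual algorithm and a GPU-based solver for optimal transport. arXiv:2407.19689 (2024)
9. Nguyen, K., Nguyen, D.T., Huynh, T., Nguyen-Mau, H.-H., Nguyen, A., Dinh, M.N., Kannala, J.: Accelerated algorithm for sparse regularized partial optimal transport. arXiv:2609.40075 (2026)
10. Li, H., Fang, C., Lin, Z.: Convergence rates analysis of the quadratic penalty method and its applications to decentralized distributed optimization. arXiv:1711.10802 (2017)
11. Wei, X., Yu, H., Ling, Q., Neely, M.J.: Solving non-smooth constrained programs with lower complexity than $\mathcal O(1/\varepsilon)$: a primal-dual homotopy smoothing approach. arXiv:1809.01275 (2018)
12. Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. 185, 1–35 (2021)
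13. Lin, T., Ho, N., Jordan, M.I.: On efficient optimal transport: an analysis of greedy and accelerated mirror descent algorithms. arXiv:1901.06482 (2019)
14. Altschuler, J., Niles-Weed, J., Rigollet, P.: Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS (2017)
15. Nesterov, Y.: Lectures on Convex Optimization, 2nd edn. Springer (2018)
16. Arjevani, Y., Shamir, O.: On the iteration complexity of oblivious first-order optimization algorithms. ICML (2016)
17. Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer (1995)
18. Hochbaum, D.S., Shanthikumar, J.G.: Convex separable optimization is not much harder than linear optimization. J. ACM 37, 843–862 (1990)
19. Ahuja, R.K., Magnanti, T.L., Orlin, J.B.: Network Flows: Theory, Algorithms, and Applications. Prentice Hall (1993)
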